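# Strong Second-Order Necessary Conditions under Approximate Constant Rank and a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** For nonlinear programs with $C^2$ data, Minchenko and Leschov proved that all Lagrange multipliers at a local minimizer $y^0$ satisfy the strong second-order necessary condition if the Jacobian of the critical constraints has constant rank $r$ near $y^0$. We allow the rank to increase. Suppose that, along the critical directions, the $q$-th power of the distance to the feasible set is bounded by a multiple of the constraint violation, and the $(r+1)$-th singular value of this Jacobian is $o(|y-y^0|^\beta)$. We prove that these assumptions guarantee the existence of multipliers, and the strong condition for all of them, if and only if $\beta\ge\max\{1,\min\{4q-5,\,2q-1\}\}$ and $(q,\beta)\ne(3/2,1)$. The main theorem also contains the constant rank case, where no error bound is needed.

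**Key words:** Nonlinear programming, Second-order optimality conditions, Constant rank, Hölder error bounds.

## 1 Introduction

Second-order necessary conditions serve to discard stationary points that are not minimizers. When the Lagrange multiplier is not unique, the most convenient of them is the strong condition, because any multiplier may be used in the test. One critical direction of negative curvature for one multiplier then disproves optimality.

The usual way to secure this condition is to assume that a family of constraint gradients has constant rank [2, 15, 16, 17]. In this paper we determine how far the constraints may depart from constant rank when they satisfy a Hölder error bound.

We study the problem (*NLP*):
$$f(y)\to\min,\qquad y\in C=\{y\in R^m \mid h_i(y)\le0,\ i\in I,\quad h_i(y)=0,\ i\in I_0\},$$
where $I$ and $I_0$ are disjoint finite sets and all functions are of class $C^2$. The constraint violation is
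$$v(y)=\max\{0,\ h_i(y)\ (i\in I),\ |h_i(y)|\ (i\in I_0)\}.$$

Fix $y^0\in C$. Put $I(y^0)=\{i\in I\mid h_i(y^0)=0\}$ and $L(y,\lambda)=f(y)+\langle\lambda,h(y)\rangle$. The multiplier set, the linearized cone and the critical cone are
$$\Lambda=\{\lambda\mid \nabla_yL(y^0,\lambda)=0,\ \ \lambda_i\ge0,\ \lambda_ih_i(y^0)=0,\ i\in I\},$$
$$\Gamma=\{d\mid \langle\nabla h_i(y^0),d\rangle\le0,\ i\in I(y^0),\quad \langle\nabla h_i(y^0),d\rangle=0,\ i\in I_0\},$$
$$D=\{d\in\Gamma\mid\langle\nabla f(y^0),d\rangle\le0\}.$$
The relative interior of $D$ is denoted by $\operatorname{ri}D$.

## 2 Problem Formulation

**Definition 1.** Write $Q_\lambda(d)=\langle d,\nabla^2_{yy}L(y^0,\lambda)d\rangle$.

1) The *strong* second-order necessary condition (SSONC) holds at $y^0$ if $\Lambda\neq\varnothing$ and $Q_\lambda(d)\ge0$ for all $\lambda\in\Lambda$ and all $d\in D$.

2) The *refined* condition (RSONC) holds at $y^0$ if for each $d\in D$ there is $\lambda\in\Lambda$ with $Q_\lambda(d)\ge0$.

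At a local solution, RSONC follows from the Mangasarian–Fromovitz condition and, more generally, from a Lipschitz error bound (metric subregularity); see [8, 9]. Neither assumption gives SSONC [4, 5]. The strong condition was derived from the constant rank qualification in [2] and from its relaxed form in [16]; see also [17].

Minchenko and Leschov [15] showed that it is enough to control one family of gradients. Put
$$I_D=\{i\in I(y^0)\mid\langle\nabla h_i(y^0),d\rangle=0\ \ \forall d\in D\},\qquad J=I_0\cup I_D,$$
$$g=(h_i)_{i\in J},\qquad r=\operatorname{rank}\nabla g(y^0).$$
Their *critical regularity condition* (CRC) requires that $\Lambda\ne\varnothing$ and that $\nabla g$ have rank $r$ near $y^0$. Their Theorem 1 states that a local solution satisfying CRC satisfies SSONC.

Andreani, Behling, Haeser and Silva [1] replaced constant rank by an Abadie-type assumption, which makes critical directions tangent to $\{y\mid g(y)=0\}$. A related result is due to Bomze [7]. Recently Andreani, Haeser, da Rosa and Silveira [3] obtained SSONC from rank conditions imposed only on a manifold. Their strong constrained rank condition also produces curves on which $g$ vanishes.

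We want to cover problems in which $g$ may vanish only at $y^0$ and no Lipschitz error bound holds. Let $\sigma(y)$ be the distance, in the operator norm, from $\nabla g(y)$ to the matrices of rank at most $r$. This is the $(r+1)$-th singular value of $\nabla g(y)$, or zero if there is none. The rank assumption in CRC says that $\sigma=0$ near $y^0$.

Call $B\subset J$ a *basis* if the vectors $\nabla h_i(y^0)$, $i\in B$, form a basis of the row space of $\nabla g(y^0)$. Put
$$M_B=\{y\mid h_i(y)=0,\ i\in B\},\qquad V_\delta(d)=\{y^0+td'\mid 0<t<\delta,\ |d'-d|<\delta\}.$$

**Definition 2.** Let $d\neq0$, $q\ge1$ and $\beta>0$.

1) An *error bound of order $q$ holds along $d$* if, for some $\kappa,\delta>0$,
$$\operatorname{dist}(y,C)^q\le\kappa\, v(y)\qquad\forall y\in V_\delta(d).$$

2) We write *$\sigma=o(t^\beta)$ along $d$* if $t^{-\beta}\sigma(y^0+td')\to0$ as $t\downarrow0$ and $d'\to d$. We add the words *on $M_B$* if this is required only for points $y^0+td'\in M_B$.

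Directional and Hölder error bounds are studied in [8, 12]. A bound of order $q$ implies one of every larger order. Real analytic constraints always satisfy a bound of some finite order [13].

No rate of decay of $\sigma$ suffices by itself. In the problem of minimizing $-y^2$ subject to $e^{-1/y^2}=0$ (the function being extended by zero at the origin), $\sigma=o(t^\beta)$ for every $\beta$, yet SSONC fails. Our goal is to find all pairs $(q,\beta)$ that guarantee SSONC.

## 3 Problem Solution

Below, $K$ denotes positive constants that may change from line to line. The first lemma is essentially Lemmas 2 and 3 of [15].

**Lemma 1.** If $d\in\operatorname{ri}D$, then $\langle\nabla h_i(y^0),d\rangle<0$ for all $i\in I(y^0)\setminus J$. Every $\lambda\in\Lambda$ has $\lambda_i=0$ for $i\notin J$.

*Proof.* A linear function that is nonpositive on $D$ and vanishes at a relative interior point vanishes on $D$. This gives the first assertion. For $\lambda\in\Lambda$ and $d\in\operatorname{ri}D$,
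$$0=\langle\nabla f(y^0),d\rangle+\sum_{i\in I(y^0)\setminus J}\lambda_i\langle\nabla h_i(y^0),d\rangle .$$
All terms are nonpositive, so all vanish. □

Call $d\in D$ *attainable* if there are $t_k\downarrow0$ and $y^k\in C$ such that
$$y^k=y^0+t_kd+o(t_k),\qquad g(y^k)=o(t_k^2).$$
The zero direction is attainable. The next lemma adapts the Taylor argument of [1].

**Lemma 2.** If $y^0$ is a local solution and the attainable directions are dense in $D$, then SSONC holds.

*Proof.* For an attainable $d$, the inequality $f(y^k)\ge f(y^0)$ gives $\langle\nabla f(y^0),d\rangle\ge0$. By density this holds on $D$, and hence on $\Gamma$. The Farkas lemma gives $\Lambda\ne\varnothing$.

For $\lambda\in\Lambda$, Lemma 1 yields
$$\tfrac12t_k^2Q_\lambda(d)+o(t_k^2)=L(y^k,\lambda)-L(y^0,\lambda)=f(y^k)-f(y^0)+\sum_{i\in J}\lambda_ih_i(y^k).$$
The last sum is $o(t_k^2)$, so $Q_\lambda(d)\ge0$. Continuity extends this inequality to $D$. □

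Fix a basis $B$. For $i\in J\setminus B$ write $\nabla h_i(y^0)=\sum_{j\in B}n_{ij}\nabla h_j(y^0)$, and put
$$c_i=h_i-\sum_{j\in B}n_{ij}h_j,\qquad c=(c_i)_{i\in J\setminus B},\qquad N=\Big\{\mu\in R^J \Bigm| \sum_{i\in J}\mu_i\nabla h_i(y^0)=0\Big\}.$$
Then $c(y^0)=0$ and $\nabla c(y^0)=0$. The functions $\sum_{i\in J}\mu_ih_i$ with $\mu\in N$ are exactly the linear combinations of the $c_i$. On $M_B$ we have $g=(0,c)$.

The next proof uses the coordinates of the rank theorem (compare [14]) and an interpolation argument of Landau–Kolmogorov type.

**Lemma 3.** Let $0\ne d\in D$. There is a $C^2$ curve $y(t)=y^0+td+O(t^2)$ in $M_B$ with the following properties as $t\downarrow0$.

(a) If $\sigma=o(t^\beta)$ along $d$ on $M_B$, then $g(y(t))=o(t^{\beta+1})$. If $\sigma=0$ on $M_B\cap V_\delta(d)$, then $g(y(t))=0$ for small $t$.

(b) If $\beta>1$ and $\sigma=o(t^\beta)$ along $d$, then $\nabla c(y(t))=o(t^{(\beta+1)/2})$.

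If $g$ is of class $C^k$, $k\ge 2$, then so is the curve.

*Proof.* Let $h_B=(h_i)_{i\in B}$, $A_B=\nabla h_B(y^0)$ and $S=\ker A_B$. Then $d\in S$. Let $P$ be the orthogonal projector onto $S$. The map
$$y\mapsto A_B^T(A_BA_B^T)^{-1}h_B(y)+P(y-y^0)$$
has the identity as its derivative at $y^0$. (If $r=0$, the first term is absent.) Its local inverse $\Phi$ is as smooth as $h_B$ and satisfies
$$\Phi(0)=y^0,\qquad \nabla\Phi(0)=\mathrm{Id},\qquad h_B(\Phi(x))=A_Bx.$$
Put $y(t)=\Phi(td)$ and $b(u,w)=c(\Phi(u+w))$ for $u\in S^\perp$, $w\in S$. The map $b$ is $C^2$, and both $b$ and $\nabla b$ vanish at the origin.

The Jacobian of $(h_B,c)\circ\Phi$ is
$$\begin{pmatrix}A_B|_{S^\perp}&0\\ \partial_ub&\partial_wb\end{pmatrix}.$$
Block elimination shows that $\operatorname{diag}(A_B|_{S^\perp},\partial_wb)$ is obtained from $\nabla g(\Phi(u+w))$ by left and right multiplication by locally bounded matrices. Its first block is invertible of rank $r$ and its second block tends to zero. So near the origin its $(r+1)$-th singular value is $\|\partial_wb\|$. Consequently
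$$\|\partial_wb(u,w)\|\le K\sigma(\Phi(u+w)).\tag{1}$$

We also have
$$b(u,td)=b(u,0)+\int_0^t\partial_wb(u,\tau d)\,d\;\mathrm d\tau.\tag{2}$$
Taking $u=0$ in (1) and (2) proves (a).

For (b), put $\gamma=(\beta+1)/2>1$. By (1) and the hypothesis, there is $R\ge1$ such that
$$\|\partial_wb(u,\tau d)\|\le\tau^\beta\quad\text{whenever } R|u|\le\tau,\ \ 0<\tau\le1/R.$$
Fix $\eta>0$ and put $\ell=\eta t^\gamma=o(t)$. Let $u=u(t)\in S^\perp$ be arbitrary with $|u|\le\ell$.

Since $\nabla b$ is Lipschitz and vanishes at the origin, the term $b(u,0)$ and the integral over $[0,R\ell]$ in (2) are at most $K\ell^2$ in norm. Here $K$ does not depend on $\eta$. After the substitution $\tau=ts$, the remaining integral is at most
$$|d|\,t^{\beta+1}\int_{R\ell/t}^1t^{-\beta}\|\partial_wb(u,tsd)\|\,\mathrm ds .$$
The integrand is bounded by $1$. For each fixed $s>0$ it tends to zero, by (1) and because $u/t\to0$. Dominated convergence therefore gives
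$$\sup_{|u|\le\ell}|b(u,td)|\le K\ell^2+o(t^{2\gamma}).$$

Taylor's formula in $u$ now yields
$$\ell\,\|\partial_ub(0,td)\|\le2\sup_{|u|\le\ell}|b(u,td)|+K\ell^2\le K\eta^2t^{2\gamma}+o(t^{2\gamma}).$$
Hence $\limsup_{t\downarrow0}t^{-\gamma}\|\partial_ub(0,td)\|\le K\eta$. As $\eta$ is arbitrary, $\partial_ub(0,td)=o(t^\gamma)$. By (1), also $\partial_wb(0,td)=o(t^\beta)=o(t^\gamma)$. The chain rule gives (b). □

If $v(y)=o(t^2)$, a direct use of the error bound gives only $\operatorname{dist}(y,C)=o(t^{2/q})$. The key step is that for $q<2$ this can be improved to $o(t^2)$. We use Hoffman's lemma [10] together with a penalized minimization of the kind introduced by Ioffe [11].

For $d\in\Gamma$ put
$$J(d)=I_0\cup\{i\in I(y^0)\mid\langle\nabla h_i(y^0),d\rangle=0\}.$$
By Lemma 1, $J(d)=J$ when $d\in\operatorname{ri}D$.

**Lemma 4.** Let $0\neq d\in\Gamma$, and let an error bound of order $q<2$ hold along $d$. Suppose that $y(t)=y^0+td+o(t)$, that $v(y(t))=o(t^2)$, and that
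$$\sum_{i\in J(d)}\mu_i\nabla h_i(y^0)=0\quad\Longrightarrow\quad\sum_{i\in J(d)}\mu_i\nabla h_i(y(t))=o(t^{2q-2}).\tag{3}$$
Then $\operatorname{dist}(y(t),C)=o(t^2)$. If $q<3/2$, condition (3) holds automatically.

*Proof.* The last sum in (3) is $O(t)$, which proves the final assertion.

Put $G=(h_i)_{i\in J(d)}$ and $A=\nabla G(y^0)$. Let $\Pi$ be the orthogonal projector onto $\ker A^T$. By (3),
$$\theta:=\|\Pi\nabla G(y(t))\|=o(t^{2q-2}).$$
Give $R^{J(d)}$ the maximum norm and put
$$Z=\{z\in R^{J(d)}\mid z_i=0\text{ for }i\in I_0,\ \ z_i\le0\text{ otherwise}\}.$$
Hoffman's lemma provides $H>0$ with the following property: whenever the system $z+Ae\in Z$ is solvable in $e$, it has a solution with $|e|\le H\operatorname{dist}(z,Z)$.

Let $U_t$ be the closed ball of radius $t^2$ about $y(t)$. For small $t$, the error bound holds on $U_t$, and the inequalities outside $J(d)$ are strict there. Thus $v(y)=\operatorname{dist}(G(y),Z)$ on $U_t$. Let $\hat y$ minimize
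$$\varphi(y)=v(y)+\frac{|y-y(t)|}{8H}$$
over $U_t$. Put $\hat v=v(\hat y)$ and $\rho=\operatorname{dist}(\hat y,C)$. Since $\varphi(\hat y)\le v(y(t))$, both $\hat v$ and $|\hat y-y(t)|$ are $o(t^2)$. It remains to prove $\rho=o(t^2)$.

Suppose instead that $\rho\ge\varepsilon t^2$ for some $\varepsilon>0$ along a sequence $t\downarrow0$. From $\rho^q\le\kappa\hat v$ we get $\hat v>0$ and $\rho\to0$. Let $\bar y\in C$ be nearest to $\hat y$, and put $a=\Pi(G(\bar y)-G(\hat y))$. The segment $[\hat y,\bar y]$ lies within distance $t^2+\rho$ of $y(t)$, and $\nabla G$ is locally Lipschitz. Therefore
$$|a|\le K(\theta+t^2+\rho)\rho\le K\kappa\hat v\big[(\theta+t^2)(\varepsilon t^2)^{1-q}+\rho^{2-q}\big]=o(\hat v).$$
Here we used $1\le q<2$ and $\theta=o(t^{2q-2})$.

The vector $G(\bar y)-G(\hat y)-a$ lies in the range of $A$, and $G(\bar y)\in Z$. So the system
$$G(\hat y)+a+Ae\in Z$$
is solvable. For small $t$ it has a solution with $|e|\le H(\hat v+|a|)\le2H\hat v$. In particular, $\hat y+e\in U_t$.

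Continuous differentiability gives $G(\hat y+e)=G(\hat y)+Ae+o(|e|)$. Hence
$$v(\hat y+e)\le|a|+o(\hat v)\le\hat v/2$$
for small $t$. It follows that
$$\varphi(\hat y+e)\le\varphi(\hat y)-\hat v/2+\hat v/4<\varphi(\hat y),$$
a contradiction. □

**Definition 3.** A nonzero direction $d\in\operatorname{ri}D$ is *regular* if, for some basis $B$, one of the following holds.

- **(R0)** There are points $y^k=y^0+t_kd+o(t_k)$, $t_k\downarrow0$, with $g(y^k)=0$.
- **(R1)** An error bound of order $q<3/2$ holds along $d$, and $\sigma=o(t)$ along $d$ on $M_B$.
- **(R2)** An error bound of order $q\in[3/2,2)$ holds along $d$, and $\sigma=o(t^\beta)$ along $d$ for some $\beta>1$ with $\beta\ge4q-5$.
- **(R3)** An error bound of order $q\ge3/2$ holds along $d$, and $\sigma=o(t^{2q-1})$ along $d$ on $M_B$.

The *generalized critical regularity condition* (GCRC) holds at $y^0$ if the regular directions, together with $0$, are dense in $D$.

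Alternative (R0) is the tangency assumption of [1]. By Lemma 3(a), it follows from CRC.

**Theorem 1.** If a local solution $y^0$ of (*NLP*) satisfies GCRC, then $\Lambda\ne\varnothing$ and $Q_\lambda(d)\ge0$ for all $\lambda\in\Lambda$ and $d\in D$.

*Proof.* By Lemma 2, it suffices to show that a regular direction $d$ is attainable. By Lemma 1, all inequalities outside $J$ are strict at points $y^0+td+o(t)$ for small $t>0$. This settles case (R0).

In the other cases take the curve $y(t)$ of Lemma 3. Then $v(y(t))\le|g(y(t))|=o(t^2)$ by Lemma 3(a). We claim that
$$\operatorname{dist}(y(t),C)=o(t^2).\tag{4}$$

In case (R1), this is Lemma 4.

In case (R2), we have $(\beta+1)/2\ge2q-2$. So Lemma 3(b) gives (3), and Lemma 4 applies.

In case (R3), Lemma 3(a) gives $v(y(t))=o(t^{2q})$, and the error bound gives (4).

Let $\bar y(t)\in C$ be nearest to $y(t)$. By (4), $\bar y(t)=y^0+td+o(t)$. Since $g$ is locally Lipschitz, $g(\bar y(t))=o(t^2)$. Thus $d$ is attainable. □

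The next theorem shows that the exponents in Definition 3 cannot be improved. Put
$$\beta^*(q)=\begin{cases}1,&1\le q\le3/2,\\ 4q-5,&3/2\le q\le2,\\ 2q-1,&q\ge2.\end{cases}$$

**Theorem 2.** For $q\ge1$ and $\beta>0$, consider the following assertion.

> (A) In every problem (*NLP*), SSONC holds at every local solution such that, along each nonzero $d\in\operatorname{ri}D$, an error bound of order $q$ holds and $\sigma=o(t^\beta)$.

(a) Assertion (A) is true if and only if $\beta\ge\beta^*(q)$ and $(q,\beta)\ne(3/2,1)$.

(b) If the estimate on $\sigma$ is assumed only on $M_B$ for some basis $B$, then (A) is true if and only if either $q<3/2$ and $\beta\ge1$, or $q\ge3/2$ and $\beta\ge2q-1$.

(c) If $\beta=n$ is an integer and only data of class $C^{n+2}$ are admitted, then (A) is true if and only if $q<1+n/2$.

Whenever the assertion is false, there is a counterexample in two variables with $\Lambda\ne\varnothing$. For $q\ge3/2$ it can be chosen to violate RSONC as well.

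*Proof. Sufficiency.* In (a) and (b) this follows from Theorem 1. In (c), the function $t\mapsto g(y(t))$ of Lemma 3 is $C^{n+2}$ and is $o(t^{n+1})$. It is therefore $O(t^{n+2})=o(t^{2q})$. The error bound gives (4), and the proof of Theorem 1 applies.

*Necessity.* Let $y=(x,z)\in R^2$, $y^0=0$ and
$$f=z-x^2,\qquad h_1=-z\le0,\qquad h_2\le0.$$
We use four choices of $h_2$. The first is of a familiar kind; compare [6].

- **(E1)** For $q=1$: $h_2=x^2-z$.
- **(E2)** For $q\ge2$: $h_2=|x|^{2q}-|z|^q$.
- **(E3)** For $q=1+n/2$ with an integer $n\ge1$: $h_2=x^n(x^2-z)$, with the additional constraint $h_3=-x\le0$.
- **(E4)** For $3/2<q<2$, with $\alpha=2q-2$ and a parameter $\nu\in[1,\alpha)$:
$$h_2=|x|^\alpha(x^2-z)\,\chi\big(z/|x|^\nu\big)\quad(x\neq0),\qquad h_2(0,z)=0.$$
Here $\chi\ge0$ is smooth, has compact support, and equals $1$ on $[-1,1]$.

*Smoothness.* Only (E4) needs checking. This function is smooth away from the origin, since it vanishes near each point $(0,z)$ with $z\ne0$. On its support $|z|\le K|x|^\nu$, and $\nu<2$. Differentiation therefore gives
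$$|\partial_x^i\partial_z^jh_2|\le K|x|^{\alpha+\nu-i-\nu j}\qquad(0<|x|\le1,\ \ i+j\le2).\tag{5}$$
All these exponents are at least $\alpha-\nu>0$. Hence $h_2$ is $C^2$, and its first and second derivatives vanish at the origin.

*Feasible set and error bound.* We work near the origin, and in (E3) we consider only $x\ge0$. Put $e=x^2-z$. Points with $e\le0$ are feasible. If $e>0$, then $\operatorname{dist}(y,C)\le e$, and we claim that $v(y)\ge(e/3)^q$.

This is clear if $-z\ge e/3$. Otherwise $x^2\ge2e/3$ and $x^2-|z|\ge e/3$, and we argue as follows.

- In (E1), $h_2=e$.
- In (E2), $h_2\ge(x^2-|z|)^q\ge(e/3)^q$.
- In (E3) and (E4), $h_2=|x|^{2q-2}e\ge(2e/3)^{q-1}e$. In (E4) we use $|z|\le x^2\le|x|^\nu$, so that $\chi=1$.

Thus $C$ is locally given by $z\ge x^2$, together with $x\ge0$ in (E3). The origin is a local solution, and an error bound of order $q$ holds along every nonzero critical direction.

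*Failure of the conclusion.* The cone $D$ is the $x$-axis, or its nonnegative half in (E3). In all cases $J=\{1,2\}$ and $r=1$. The vector with $\lambda_1=1$ and all other components zero is a multiplier, and it gives $Q_\lambda(d)=-2$ for $d=(1,0)$. In (E2)–(E4) we have $\partial_x^2h_2(0)=0$, so $Q_\lambda(d)=-2$ for every multiplier.

*Size of $\sigma$.* Replacing the entry $\partial_xh_2$ of $\nabla g$ by zero leaves a matrix of rank one. Hence $\sigma\le|\partial_xh_2|$. Take $B=\{1\}$, so that $M_B=\{z=0\}$.

- In (E1), $\sigma=O(|x|)$. This excludes $\beta<1$ for every $q$.
- In (E2), $\sigma=O(|x|^{2q-1})$. This excludes $\beta<2q-1$ for $q\ge2$.
- In (E3), $\sigma\le|(n+2)x^{n+1}-nx^{n-1}z|$, which is $o(t^n)$ along $(1,0)$. This proves necessity in (c). For $n=1$ it excludes $q=3/2$, $\beta\le1$ in (a). On $M_B$ we then have $\sigma=O(x^2)$, which excludes $q=3/2$, $\beta<2$ in (b).
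- In (E4), (5) gives $\sigma=O(|x|^{\alpha+\nu-1})$. If $\beta<4q-5=2\alpha-1$, choose $\nu$ so close to $\alpha$ that $\alpha+\nu-1>\beta$. This completes (a). On $M_B$ we have $\sigma=O(|x|^{\alpha+1})=O(|x|^{2q-1})$, which completes (b). □

For $q<2$, the rank hypothesis can be replaced by linear conditions on derivatives at the single point $y^0$. For $\mu\in N$ put $H_\mu=\sum_{i\in J}\mu_i\nabla^2h_i(y^0)$.

**Corollary 1.** Let $y^0$ be a local solution, and let an error bound of order $q$ hold along every nonzero $d\in\operatorname{ri}D$. Each of the following implies SSONC.

(a) $q<3/2$, and $\langle d,H_\mu d\rangle=0$ for all $\mu\in N$ and $d\in D$.

(b) $q<2$, the Hessians of $h_i$, $i\in J$, are Lipschitz near $y^0$, and $H_\mu d=0$ for all $\mu\in N$ and $d\in D$.

The statements fail for $q=3/2$ and $q=2$ respectively, even for polynomial data.

*Proof.* Take $0\ne d\in\operatorname{ri}D$ and the curve $y(t)$ of Lemma 3. In both cases Taylor's formula gives $c(y(t))=o(t^2)$, so $g(y(t))=o(t^2)$. In case (b) it also gives $\nabla c(y(t))=O(t^2)=o(t^{2q-2})$. Lemma 4 yields (4), and the proof of Theorem 1 applies. The counterexamples are (E3) with $n=1$ and (E2) with $q=2$. □

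The Hessian condition in (a) is also necessary for SSONC to hold for all objectives that have the gradient $\nabla f(y^0)$ and a local minimum on $C$ at $y^0$. Indeed, if $\Lambda\neq\varnothing$, then [15, Lemma 4] provides $\lambda\in\Lambda$ with $\lambda_i>0$ for all $i\in I_D$. The function $-\langle\lambda,h\rangle$ is such an objective. Its multipliers include $\lambda\pm\varepsilon\mu$ for $\mu\in N$ and small $\varepsilon>0$, so SSONC gives $\pm\langle d,H_\mu d\rangle\ge0$ on $D$.

Lemma 4 also extends the refined condition beyond metric subregularity, with no rank assumption.

**Corollary 2.** If $y^0$ is a local solution and an error bound of order $q<3/2$ holds along every nonzero $d\in D$, then RSONC holds. This is false for $q=3/2$.

*Proof.* Let $0\ne d\in D$. Since $v(y^0+td)=O(t^2)$, the error bound gives $\operatorname{dist}(y^0+td,C)=o(t)$. Hence $\langle\nabla f(y^0),d\rangle=0$ on $D$, and $\Lambda\neq\varnothing$ by the Farkas lemma.

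Fix such a $d$, and consider the linear program of minimizing
$$\langle\nabla f(y^0),w\rangle+\langle d,\nabla^2f(y^0)d\rangle$$
over $w$, subject to
$$\langle\nabla h_i(y^0),w\rangle+\langle d,\nabla^2h_i(y^0)d\rangle\le0,\qquad i\in J(d),$$
with equality for $i\in I_0$. If $w$ is feasible, the curve $y^0+td+\frac12t^2w$ has violation $o(t^2)$. By Lemma 4 it lies within $o(t^2)$ of $C$. Local optimality then shows that the objective value at $w$ is nonnegative.

All multipliers are supported in $J\subset J(d)$, so the dual program is to maximize $Q_\lambda(d)$ over the nonempty set $\Lambda$. By linear programming duality, it is either unbounded or attains a nonnegative value. This proves RSONC. The counterexample for $q=3/2$ is (E3) with $n=1$. □

**Example.** Let $n=4$ or $n=6$. Minimize $z_1+z_2$ subject to
$$-z_1\le0,\qquad x^3-z_1\le0,\qquad -z_2\le0,\qquad x^2(x^n-z_2)\le0 .$$
The origin is a solution, $D$ is the $x$-axis, $J$ contains all four indices, and $r=2$. The map $g$ vanishes only at the origin. So CRC and the tangency assumption (R0) both fail.

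Raising $z_1$ and $z_2$ separately, as in the proof of Theorem 2, gives an error bound of order $q=1+2/n$. At the points $(x,\max\{0,x^3\},0)$ the violation is $x^{n+2}$, while the distance to $C$ is asymptotic to $x^n$. So no smaller order is possible, and metric subregularity fails too.

Finally, the first column of $\nabla g$ is $O(|y|^2)$, so $\sigma=O(|y|^2)$. Theorem 1 applies through (R1) when $n=6$, and through (R2) with $\beta=3/2$ when $n=4$.

## 4 Conclusions

The strong second-order necessary condition has been proved under a generalized critical regularity condition, which is strictly weaker than CRC [15] and the Abadie-type assumption of [1]. Under an error bound of order $q$, constant rank can be replaced by decay of one singular value along critical directions. For $C^2$ data the exact rate is $\beta^*(q)$, apart from the single excluded pair $(3/2,1)$. The sharpness statements concern classes of problems: an individual problem may satisfy SSONC without satisfying GCRC.
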